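# Bounded-Lookahead Active Learning of Gaussian Processes: Trading Planning Depth for Sampling Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a Gaussian process are unknown, Bayes-optimal active learning plans over its whole sampling budget $N$, at exponential cost. This paper determines what is lost by planning only $d$ observations ahead. For any finite family of Gaussian processes with bounded signal-to-noise ratio, any prior, and any $d\ge2$, a depth-$d$ policy with $\tilde O(N^2/d)$ observations comes within $\epsilon$ of the Bayes-optimal policy with $N$ observations. The guarantee covers the maximum entropy criterion and every bounded loss on the parameters. The budget $N^2/d$ is tight for depth-$d$ lookahead. For learning the parameters, no budget suffices when $d=1$, and under the randomized Exponential Time Hypothesis no polynomial-time policy has a better budget exponent than two-step lookahead.

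## 1. Introduction

A sensor that maps a spatial phenomenon with a *Gaussian process* (GP) rarely knows the correlation structure in advance. Its observations must therefore serve both to learn the parameters of the GP (exploration) and to reduce uncertainty about the field (exploitation). Hoang et al. (2014) formulated this trade-off as a Bayesian sequential decision problem. Their $\epsilon$-Bayes-optimal policy takes time exponential in the budget $N$. Their experiments shorten the planning horizon to between two and five steps, and they note that shortened horizons have no analysis.

Existing guarantees for efficient policies do not fill this gap. Krause & Guestrin (2007) bound the advantage of sequential over a priori designs and give exploration procedures for structured kernels. Myopic disagreement scores are widely used to learn GP parameters (Houlsby et al., 2011; Garnett et al., 2014; Hvarfner et al., 2023), without a guarantee against the Bayes-optimal policy. The theory of greedy Bayesian testing (Golovin et al., 2010; Chen et al., 2015; 2017) requires observations that are independent given a discrete hidden variable. For a GP, that variable would have to encode the entire field. The recent analysis of myopic design by Mussmann (2026) concerns linear regression with a known Gaussian prior.

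The difficulty is that information about a covariance has increasing returns. A location may reveal nothing alone and a great deal together with many others. This leads to the question studied here:

*How far ahead must an active sensing algorithm plan in order to compete with the Bayes-optimal policy?*

This paper shows that the increasing returns are at most quadratic. If no $d$ locations separate the candidate GPs by more than about $(d/N)^2$, then no adaptive policy with $N$ observations can tell them apart (Theorem 1). This yields a depth-$d$ policy that competes with the Bayes-optimal one using $\tilde O(N^2/d)$ observations (Theorem 2). The budget depends only logarithmically on the numbers of locations and of candidate parameters. To our knowledge, $d=2$ gives the first polynomial-time policy with such a guarantee for arbitrary GP families. Section 4 proves that the trade-off is tight for lookahead (Theorem 3) and that the exponent two is computationally optimal for parameter learning (Theorem 4).

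Quadratic statistical–computational gaps, and trade-offs between time and samples, are known for sparse PCA (Berthet & Rigollet, 2013; Ding et al., 2024). The results here hold instance by instance, against adaptive policies, and for a single realization of the field.

## 2. Modeling Spatial Phenomena with Unknown Parameters

Let $\mathcal X$ be a finite set of locations and $\Lambda$ a finite set of parameters with prior $b$. Given $\lambda$, the measurements are $Z\sim\mathcal N(\mu_\lambda,\Sigma_\lambda)$. Rescale so that the smallest noise variance is one. Our only assumption is

$$\Sigma_\lambda=I+K_\lambda,\qquad K_\lambda\succeq0,\qquad (\Sigma_\lambda)_{xx}\le\rho. \tag{1}$$

In the notation of Hoang et al., $\rho=\sigma_o^2/\sigma_n^2$. The standard example is the squared exponential kernel $K_\lambda(x,x')=\sigma_s^2\exp\big(-\frac12\sum_e(s_{x,e}-s_{x',e})^2/\ell_e^2\big)$, with features $s_{x,e}$ and length-scales $\ell_e$.

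Conditioning on observations preserves (1) on the unobserved locations, so every result about the prior also applies to every posterior. Throughout, $2\le d\le N\le|\mathcal X|$ and $L=1+\log|\mathcal X|$, and $c,C>0$ are absolute constants that may change between occurrences. We write $\mathbb E_{\lambda,\lambda'}$ for an average over two independent draws from the current belief.

## 3. Bounded-Lookahead Active Learning

### 3.1. Problem Formulation

A policy $\pi$ chooses distinct locations sequentially. Let $S_\pi$ be the chosen set, $Z_\pi$ the observations, and $P^\pi_\lambda$ their law under $\lambda$. Competing policies may be taken deterministic, by conditioning on their random seed. We consider two criteria.

*Parameter learning.* The policy ends with a decision $a$ and incurs a loss $\ell(\lambda,a)\in[0,1]$. Its risk $\mathrm{Risk}_\ell(\pi)$ is the expected loss of the Bayes decision.

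*Maximum entropy sampling.* With $F_\lambda(S)=\frac12\log\det\Sigma_{\lambda,S}$, define

$$U(\pi)=\mathbb I[\lambda;Z_\pi]+\mathbb E F_\lambda(S_\pi).$$

By the chain rule, $U(\pi)=\mathbb H[Z_\pi]-\frac N2\log(2\pi e)$ for a policy with $N$ observations. This is the criterion of Hoang et al. with the noise entropy removed, so that extra observations of pure noise earn nothing.

### 3.2. The Depth-$d$ Policy

Let $h_T(\lambda,\lambda')=1-\int\sqrt{p_\lambda p_{\lambda'}}$ be the squared Hellinger distance between the two laws of $Z_T$. With $\delta=\mu_\lambda-\mu_{\lambda'}$ and $\bar\Sigma=(\Sigma_\lambda+\Sigma_{\lambda'})/2$,

$$1-h_T=\frac{(\det\Sigma_{\lambda,T}\det\Sigma_{\lambda',T})^{1/4}}{(\det\bar\Sigma_T)^{1/2}}\exp\Big(-\tfrac18\delta_T^\top\bar\Sigma_T^{-1}\delta_T\Big). \tag{2}$$

Define the *disagreement* $\psi(T)=\mathbb E_{\lambda,\lambda'}h_T(\lambda,\lambda')$ and $\psi_d=\max_{|T|\le d}\psi(T)$. The Hellinger triangle inequality through the mixture, together with $\mathrm{KL}\ge2h$, gives

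$$\psi(T)\le2\,\mathbb I[\lambda;Z_T]. \tag{3}$$

**Definition 1 (Depth-$d$ policy).** *Each round of $\pi^d$ starts from the observed set $\mathcal D$ and the current posterior, and proceeds as follows.*

1. *Choose at most $d$ unobserved locations $T$ maximizing $\psi(T)$.*
2. *Greedily choose $d$ unobserved locations $T'$ for the score $\bar F(T')=\mathbb E_\lambda[F_\lambda(\mathcal D\cup T')-F_\lambda(\mathcal D)]$, or all of them if fewer remain.*
3. *Observe $T\cup T'$ and update the posterior.*

Both scores have closed forms. A round takes time $|\mathcal X|^d\,\mathrm{poly}(|\mathcal X|,|\Lambda|)$.

### 3.3. Theoretical Analysis

The analysis has three steps. The first compares a weighted design with a small random sample from it. The second controls an adaptive policy, which can steer toward locations where past noise has amplified a discrepancy. The third links the two.

For weights $\nu\in[0,1]^{\mathcal X}$ and $K=\Phi\Phi^\top$, let $G(\nu,K)$ equal $(\mathrm{diag}(1/\nu)+K)^{-1}$ on the support of $\nu$ and zero elsewhere. The ridge regression identity

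$$a^\top G(\nu,K)a=\min_f\Big\{|f|^2+\sum_x\nu_x(a-\Phi f)_x^2\Big\} \tag{4}$$

shows that $G$ increases with $\nu$ in the semidefinite order. Also $G(1_S,K_\lambda)=\Sigma_{\lambda,S}^{-1}$, extended by zero.

**Definition 2 (Weighted discrepancy).** *Fix $(\lambda,\lambda')$ and put $\Delta=\Sigma_\lambda-\Sigma_{\lambda'}$. Call $x$ regular if $|\delta_x|\le\sqrt\rho$, and let $\nu^\circ$ be $\nu$ set to zero at irregular locations. If $\nu_x=1$ at some irregular location, put $J(\nu)=\infty$. Otherwise put*

$$J(\nu)=\delta^\top G\delta+\mathrm{tr}(G\Delta G\Delta),\qquad G=G(\nu^\circ,\bar\Sigma-I).$$

The function $J$ is nondecreasing in $\nu$.

**Lemma 1.** *Let $w=\sum_x\nu_x>0$, and let $T$ consist of $d$ independent draws from $\nu/w$. Then*

$$\min\{1,J(\nu)\}\le C(1+\rho w/d)^2\,\mathbb E_T h_T(\lambda,\lambda').$$

The proof is in Appendix A.1.

Now fix a policy $\pi$ with locations $x_1,\dots,x_N$, and put $S_t=\{x_1,\dots,x_t\}$. A quantity indexed by $t$ is *predictable* if the first $t-1$ observations determine it. Quantities indexed by $0$ are deterministic.

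Let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of the coordinate vectors of $x_1,x_2,\dots$ in the inner product $\Sigma_{\lambda'}$. Put $a_0=\delta$ and $a_t=\Delta u_t$, and write $K_\lambda=\Phi\Phi^\top$. A *splitting* is a predictable decomposition $a_t=\Phi f_t+r_t$. Its cost

$$c_t=\sum_{s=0}^t\Big(|f_s|^2+\sum_{x\in S_t}r_s(x)^2\Big)$$

is predictable and nondecreasing.

**Lemma 2.** *Given a splitting and $\theta>0$, let $\tau$ be the largest $t\le N$ with $c_t\le\theta$, or zero if there is none. The laws of the first $\tau$ observations under $\lambda$ and $\lambda'$ are within total variation distance $C\sqrt{L\theta}$.*

**Lemma 3.** *Let $\bar P=\sum_\lambda b(\lambda)P^\pi_\lambda$. One can choose a splitting for every pair $(\lambda,\lambda')$ so that, for $0<\theta\le1$,*

$$\mathbb E_{\lambda,\lambda'}\bar P(c_N>\theta)\le C(\rho NL/d)^2\,\psi_d/\theta.$$

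These are proved in Appendices A.2 and A.3. They lead to the first main result, proved in Appendix A.4.

**Theorem 1.** *For every adaptive policy $\pi$ with $N$ observations,*

$$\mathbb E_{\lambda,\lambda'}\mathrm{TV}(P^\pi_\lambda,P^\pi_{\lambda'})\le CL\Big(\frac{\rho^2N^2}{d^2}\,\psi_d\Big)^{1/3}.$$

Disagreement cannot stay large for long, because the total information about $\lambda$ is at most $\mathbb H[\lambda]\le\log|\Lambda|$. This gives the second main result, proved in Appendix A.5.

**Theorem 2.** *Let $0<\epsilon<1$. Run $\pi^d$ for $R=\lceil CL^3(\rho N/d)^2(1+\mathbb H[\lambda])/\epsilon^3\rceil$ rounds, so that it uses*

$$O\Big(\frac{N^2}{d}\cdot\frac{\rho^2L^3(1+\mathbb H[\lambda])}{\epsilon^3}\Big)$$

*observations. For every policy $\pi$ with $N$ observations, including the Bayes-optimal one:*

*(a) $\mathrm{Risk}_\ell(\pi^d)\le\mathrm{Risk}_\ell(\pi)+\epsilon$ for every loss $\ell$ with values in $[0,1]$;*

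*(b) $U(\pi^d)\ge(1-\epsilon)U(\pi)-\epsilon\big(\frac N2\log\rho+\log(e|\Lambda|/\epsilon)\big)$.*

*Remark.* The choices of $\pi^d$ do not depend on the loss, on $N$, or on $\epsilon$. It is therefore an anytime policy, and one run serves all losses.

## 4. Lower Bounds and Discussion

### 4.1. Limits of Lookahead

Depth one does not suffice for parameter learning. Let $\lambda$ consist of two independent bits. The first sets the sign of the covariance within $N/2$ independent pairs of locations. The second slightly changes the variance of arbitrarily many independent decoy locations. Observing the pairs reveals the first bit with error $e^{-\Omega(N)}$. But until some pair is touched, each pair location has zero disagreement and zero mutual information, while each decoy has a positive score. A myopic rule therefore observes only decoys.

Call a policy a *depth-$d$ lookahead* if it repeatedly selects at most $d$ locations and observes some or all of them. Each selection maximizes, exactly or greedily, a nonzero nonnegative combination of $\psi(T)$, $\mathbb I[\lambda;Z_T]$ and $\bar F(T)$. This class includes $\pi^d$ and batch maximum entropy sampling.

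**Theorem 3.** *As $N\to\infty$ with $d\le N/\log^5N$, there are zero-mean instances with $\rho=2$ and $|\mathcal X|,|\Lambda|\le N^{O(1)}$, and a loss, with the following properties. Some policy with $N$ observations has risk $o(1)$ and $U=\Omega(N)$. Every depth-$d$ lookahead with $N^2/(d\log^9N)$ observations has risk $1-o(1)$ and $U=o(N)$.*

See Appendix A.6 for the construction.

### 4.2. Limits of All Efficient Policies

The randomized Exponential Time Hypothesis (ETH) states that satisfiability of 3-CNF formulas with $n_0$ clauses has no randomized algorithm with running time $2^{o(n_0)}$ (Impagliazzo et al., 2001).

**Theorem 4.** *Assume randomized ETH and fix $\varepsilon>0$. Consider zero-mean squared exponential GPs with unit signal and noise variances and a uniform prior on a list of length-scale vectors. Suppose that some $N$ fixed locations identify $\lambda$ with probability at least $0.99$. No polynomial-time policy, even given $N$, identifies $\lambda$ with probability at least $1/2$ on all such instances using $N^{2-\varepsilon}\,\mathrm{polylog}(|\mathcal X||\Lambda|)$ observations.*

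The proof is in Appendix A.7. On the same instances, $\pi^2$ succeeds with probability $0.98$ using $O(N^2\log^3|\mathcal X|\log|\Lambda|)$ observations. The hard instances ask only which single feature the field depends on.

## 5. Conclusion

For GPs with unknown parameters, planning depth can be exchanged for sampling budget at the rate $\tilde\Theta(N^2/d)$. For parameter learning, two steps are the least lookahead that works, and under ETH they already achieve the best exponent available in polynomial time. Two questions remain open. Theorem 4 does not cover the entropy criterion, for which the lower bound here applies only to lookahead policies. It also does not show that $N^2/d$ is optimal among all algorithms with running time $|\mathcal X|^{O(d)}$ when $d$ is a power of $N$.

## A. Proofs of Main Results

### A.1. Proof of Lemma 1

Suppose a statistic $Y$ has means differing by $a$ under two laws, and variances summing to at most $v$. Center $Y$ between its means and apply Cauchy–Schwarz to $\int Y(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})$. This gives

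$$h\ge a^2/(4v+2a^2). \tag{5}$$

We apply (5) to the joint law of the draws $y_1,\dots,y_d$ and their measurements, whose squared Hellinger distance is $\mathbb E_Th_T$. Quadratic statistics are used in a similar way by Kong & Valiant (2018). Put $q=\nu/w$ and $\kappa=1+\rho w/d$.

If $J(\nu)=\infty$, then $T$ contains an irregular location with probability at least $1-(1-1/w)^d\ge c/\kappa$. In that event $h_T\ge1-e^{-1/8}$, by (2) and monotonicity in $T$. This proves the claim in this case.

Otherwise write $J=J_1+J_2$ for the two terms in Definition 2. Both factors in (2) are at most one. So $h_T$ dominates the distance between $\mathcal N(0,\Sigma_\lambda)$ and $\mathcal N(0,\Sigma_{\lambda'})$ on $T$, and also the distance between the laws $\mathcal N(\pm\delta/2,\bar\Sigma)$. We treat these separately. On the support of $\nu^\circ$, both $\bar\Sigma$ and $\mathrm{diag}(1/\nu)$ are $\preceq G^{-1}$.

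*Means.* Put $g=G\delta$ and $Y=d^{-1}\sum_ig_{y_i}Z_{y_i}/q_{y_i}$. The means of $Y$ differ by $J_1$. Since $\mathbb EZ_x^2\le2\rho$ at regular locations, each variance is at most

$$g^\top\bar\Sigma g+\frac{2\rho w}{d}\sum_x\frac{g_x^2}{\nu_x}\le2\kappa J_1.$$

*Covariances.* Put $W=G\Delta G$ and

$$Y=\frac1{d(d-1)}\sum_{i\ne j}\phi(y_i,y_j),\qquad\phi(x,y)=\frac{W_{xy}(Z_xZ_y-\bar\Sigma_{xy})}{q_xq_y}.$$

Then $\mathbb E[Y|Z]=Z^\top WZ-\mathrm{tr}(W\bar\Sigma)$, so the means differ by $J_2$. We use the bound $\mathrm{tr}(WAWB)\le J_2$, valid for $0\preceq A,B\preceq G^{-1}$. Both covariances are $\preceq2\bar\Sigma$, so $\mathbb E[Y|Z]$ has variance at most $8J_2$.

Given $Z$, the variance formula for U-statistics bounds the variance of $Y$ by $4\mathbb E\phi_1^2/d+4\mathbb E\phi^2/d^2$, where $\phi_1(x)=(Z_x(WZ)_x-(W\bar\Sigma)_{xx})/q_x$. Gaussian fourth moments give

$$\mathbb E(a^\top Z\,a'^\top Z-a^\top\bar\Sigma a')^2\le C(a^\top\bar\Sigma a)(a'^\top\bar\Sigma a').$$

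After averaging over $Z$,

$$\mathbb E\phi_1^2\le C\rho w\sum_x\frac{(W\bar\Sigma W)_{xx}}{\nu_x}\le C\rho wJ_2,\qquad\mathbb E\phi^2\le C\rho^2w^2\sum_{x,y}\frac{W_{xy}^2}{\nu_x\nu_y}\le C\rho^2w^2J_2.$$

Each variance of $Y$ is therefore at most $C\kappa^2J_2$. By (5), $\mathbb E_Th_T\ge c\min\{1,J_i\}/\kappa^2$ for $i=1,2$. ∎

### A.2. Proof of Lemma 2

The cost $c_1$ is deterministic. If $c_1>\theta$ there is nothing to prove. Otherwise $\tau$ is a stopping time with $c_\tau\le\theta$. Work under $\lambda'$ and put $S=S_\tau$.

Each innovation $\xi_t=u_t^\top(Z-\mu_{\lambda'})$ is standard normal given the past, and

$$\Sigma_{\lambda',S}^{-1}=\sum_{t\le\tau}u_tu_t^\top,\qquad\alpha:=\Sigma_{\lambda',S}^{-1}(Z-\mu_{\lambda'})_S=\sum_{t\le\tau}\xi_tu_t.$$

Put $m=\delta+\Delta\alpha=a_0+\sum_{t=1}^\tau\xi_ta_t$. Then $(Z-\mu_\lambda)_S=\Sigma_{\lambda,S}\alpha-m_S$. Substituting this into the Gaussian densities, and using $\log\det(I+A)\le\mathrm{tr}A$, gives

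$$2\log\frac{p_{\lambda'}}{p_\lambda}\le\Big[\sum_{t\le\tau}u_t^\top\Delta u_t-\alpha^\top\Delta\alpha-2\alpha^\top\delta\Big]+m_S^\top\Sigma_{\lambda,S}^{-1}m_S.$$

The bracket is a martingale stopped at a bounded time, so it has mean zero. Put $M_x=\sum_{t=1}^\tau\xi_tr_t(x)$ and $V_x=\sum_{t=1}^\tau r_t(x)^2$. By (4), the last term is at most

$$\Big|f_0+\sum_{t=1}^\tau\xi_tf_t\Big|^2+2\sum_{x\in S}r_0(x)^2+2\sum_{x\in S}M_x^2.$$

The first two terms have total expectation at most $3\theta$.

For the third we use the method of mixtures (de la Peña et al., 2004). Put $v=\theta/N$. Integrating $\mathbb E\exp(zM_x-z^2V_x/2)=1$ over $z\sim\mathcal N(0,1/v)$ gives

$$\mathbb E\Big[(1+V_x/v)^{-1/2}\exp\frac{M_x^2}{2(v+V_x)}\Big]=1.$$

For $x\in S$ we have $V_x/v\le N$. Summing over $x\in\mathcal X$ and applying Jensen's inequality,

$$\mathbb E\max_{x\in S}\frac{M_x^2}{v+V_x}\le2\log\big(|\mathcal X|\sqrt{1+N}\big)\le3L.$$

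Since $\sum_{x\in S}(v+V_x)\le2\theta$, we obtain $\mathbb E\sum_{x\in S}M_x^2\le6L\theta$. The KL divergence is thus at most $CL\theta$, and Pinsker's inequality finishes the proof. ∎

### A.3. Proof of Lemma 3

The splitting uses a forecast of where the policy will sample. For $1\le t\le N$ put

$$\nu_t(x)=\bar P(x\in S_N\mid\text{first }t-1\text{ observations}),\qquad\bar\nu_t=\max_{1\le s\le t}\nu_s,\qquad w_t=\sum_x\bar\nu_t(x).$$

These quantities are predictable and do not depend on $(\lambda,\lambda')$. Also $\bar\nu_t=1$ on $S_t$. All expectations over observations in this proof are under $\bar P$.

*The forecasts have small total weight.* Each $\nu_t(x)$ is a martingale in $[0,1]$, and $\sum_x\nu_t(x)=N$. Doob's maximal inequality and concavity show that, given the first $t-1$ observations, the expectation of $w_N-w_{t-1}$ is at most

$$\sum_x\nu_t(x)\big(1+\log(1/\nu_t(x))\big)\le NL.$$

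Here $w_0=0$. Combining this with $w_N^2\le2\sum_t(w_t-w_{t-1})(w_N-w_{t-1})$ gives $\mathbb Ew_N^2\le2N^2L^2$.

Put $J_t=J(\bar\nu_t)$. The distribution $\bar\nu_N/w_N$ is the same for all pairs, so Lemma 1 yields

$$\mathbb E_{\lambda,\lambda'}\mathbb E\min\{1,J_N\}\le C(\rho NL/d)^2\psi_d. \tag{6}$$

*The splitting.* Fix a pair, and set $\nu_0=\nu_1$ and $J_0=J_1$. Choose $f_t$ to attain the minimum in (4) for $a_t$, $\nu_t^\circ$ and $K_\lambda$. Call that minimum $g_t$.

If $J_N\le1$, then every $J_t\le1$ and every point of $S_N$ is regular. Since $f_t$, $r_t$ and $J_t$ are predictable, the definition of $\nu_t$ gives

$$\mathbb E\big[c_N1\{J_N\le1\}\big]\le\mathbb E\sum_{t=0}^Ng_t1\{J_t\le1\}.$$

If the sum is nonempty, let $t^*\ge1$ be its last index and put $G=G(\bar\nu_{t^*}^\circ,\bar\Sigma-I)$. The bound $J_{t^*}\le1$ implies $\pm\Delta\preceq G^{-1}$ on the support. Hence $G(\bar\nu_{t^*}^\circ,K_\lambda)$ and $G(\bar\nu_{t^*}^\circ,K_{\lambda'})$ are both $\preceq2G$. By monotonicity, $g_t\le2a_t^\top Ga_t$ for $t\le t^*$, and $\sum_{t\le t^*}u_tu_t^\top\preceq2G$. Therefore

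$$\sum_{t=0}^{t^*}g_t\le2\delta^\top G\delta+4\,\mathrm{tr}(G\Delta G\Delta)\le4\min\{1,J_N\}.$$

Markov's inequality gives $\bar P(c_N>\theta)\le5\,\mathbb E\min\{1,J_N\}/\theta$. Now apply (6). ∎

### A.4. Proof of Theorem 1

Let $\beta$ and $\eta$ be the bounds in Lemmas 2 and 3, and abbreviate $P_\lambda=P_\lambda^\pi$. Lemma 3 controls the cost when the observations are independent of the pair. We must transfer this control to observations generated by $\lambda$ itself.

Let $\omega_{\lambda\lambda'}$ be the first $t\ge1$ with $c_t>\theta$. Let $\omega_\lambda$ be the first $t$ with $b\{\lambda':\omega_{\lambda\lambda'}\le t\}\ge1/2$. Both are infinite if no such $t\le N$ exists.

When $\omega_\lambda\le N$, at least half of the prior mass of $\lambda'$ satisfies $\omega_\lambda\le\omega_{\lambda\lambda'}$. By predictability, the event $\{\omega_\lambda\le\min(N,\omega_{\lambda\lambda'})\}$ is determined by the observations retained in Lemma 2. Its probabilities under $P_\lambda$ and $P_{\lambda'}$ thus differ by at most $\beta$. Averaging over $\lambda'$,

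$$P_\lambda(\omega_\lambda\le N)\le2\bar P(\omega_\lambda\le N)+2\beta.$$

By Markov's inequality, the right side has average at most $4\eta+2\beta$ over $\lambda$.

When $\omega_\lambda>N$, at least half of the prior mass of $\lambda''$ satisfies $\omega_{\lambda\lambda''}>N$. For those pairs Lemma 2 retains all observations. So every event $E$ satisfies

$$P_\lambda(E)\le P_\lambda(\omega_\lambda\le N)+2\bar P(E)+2\beta.$$

Taking $E=\{\omega_{\lambda\lambda'}\le N\}$ gives $\mathbb E_{\lambda,\lambda'}P_\lambda(\omega_{\lambda\lambda'}\le N)\le6\eta+4\beta$. Finally, $\mathrm{TV}(P_\lambda,P_{\lambda'})\le\beta+P_\lambda(\omega_{\lambda\lambda'}\le N)$.

With $A=(\rho NL/d)^2\psi_d$, the average distance is therefore at most $C(A/\theta+\sqrt{L\theta})$. Choose $\theta=A^{2/3}L^{-1/3}$ to obtain $C(AL)^{1/3}$. If this $\theta$ exceeds one the claim is trivial, and if $A=0$ let $\theta\to0$. ∎

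### A.5. Proof of Theorem 2

Let $\mathcal D_k$ denote the data at the start of round $k$, and $\psi_{d,k}$ the posterior value of $\psi_d$. By (3) and the chain rule, $\sum_k\mathbb E\psi_{d,k}\le2\mathbb H[\lambda]$.

Imagine running $\pi$ from its beginning after $\mathcal D_k$ has been collected, reusing any values already observed. Replace the observed locations by independent standard normal dummies, which do not affect disagreement. Theorem 1 then applies to the posterior. Let $\varepsilon_k$ be its left side. By concavity and the choice of $R$,

$$R^{-1}\sum_k\mathbb E\varepsilon_k\le\epsilon.$$

Given $\mathcal D_k$, the joint law of $(\lambda,Z_\pi)$ is within total variation $\varepsilon_k$ of the product of its marginals.

(a) Under the product law, no decision based on $Z_\pi$ beats the Bayes decision based on $\mathcal D_k$. That decision has expected loss at least $\mathrm{Risk}_\ell(\pi^d)$. Hence $\mathrm{Risk}_\ell(\pi)\ge\mathrm{Risk}_\ell(\pi^d)-\mathbb E\varepsilon_k$. Average over $k$.

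(b) Two distributions on $\Lambda$ at total variation distance $t$ have entropies differing by at most $\chi(t)=t\log(e|\Lambda|/t)$ (Zhang, 2007). This function is increasing and concave on $[0,1]$. So

$$\mathbb I[\lambda;Z_\pi]\le\mathbb I[\lambda;\mathcal D_k]+\mathbb E\chi(\varepsilon_k).$$

The score $\bar F$ is monotone and submodular. By the greedy bound of Nemhauser et al. (1978), the set $T'_k$ attains at least a fraction $1-(1-1/N)^d\ge d/(2N)$ of $\max_{|S|\le N}\bar F(S)$. Adding $N$ locations increases $F_\lambda$ by an amount in $[0,\frac N2\log\rho]$. Comparison with the product law therefore gives

$$\mathbb EF_\lambda(S_\pi)\le\mathbb EF_\lambda(\mathcal D_k)+\frac{2N}d\mathbb E\bar F(T'_k)+\frac N2\log\rho\cdot\mathbb E\varepsilon_k.$$

Add the last two displays and average over $k$. Both $\mathbb I[\lambda;\mathcal D_k]+\mathbb EF_\lambda(\mathcal D_k)$ and $\sum_k\mathbb E\bar F(T_k')$ are at most $U(\pi^d)$. Since $2N/(dR)\le\epsilon$,

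$$U(\pi)\le(1+\epsilon)U(\pi^d)+\tfrac{\epsilon N}2\log\rho+\chi(\epsilon).\qquad∎$$

### A.6. Proof of Theorem 3

Put $r=\lceil3\log_2N\rceil$, $v=r^4/N$, $\xi=C_0\sqrt d\,v$ and $B=\lfloor N^2/(d\log^9N)\rfloor$, where $C_0$ is a large constant. Let $\lambda=(\theta,\varphi)$ be uniform on $\{0,1\}^r\times\{1,2\}$. The loss is the indicator of misidentifying $\theta$. The domain has three conditionally independent parts.

- There are $r$ *clusters* of $\lfloor N/(2r)\rfloor$ locations. Cluster $j$ has covariance $I+\theta_jv\mathbf{11}^\top$.
- There are $2^r$ *regions* of $\lfloor N/2\rfloor$ locations. Region $\theta$ has covariance $2I$, and the others have covariance $I$.
- There are $B+2d$ independent *decoys*, each of variance $1+\varphi\xi$.

The normalized sum over cluster $j$ has variance $1+\theta_j\Theta(r^3)$. Thresholding its absolute value at $r^{1/4}$ errs with probability $O(r^{-5/4})$. So the clusters identify $\theta$ with probability $1-o(1)$, and observing the indicated region then earns $\Omega(N)$.

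Now consider a lookahead that has observed only decoys. We have $(B+d)\xi^2=o(1)$. By Pinsker's and Doob's inequalities, the posterior probability $p$ of $\varphi=1$ stays in $[1/4,3/4]$ throughout $B$ decoys with probability $1-o(1)$.

While it does, $i\le d$ fresh decoys have disagreement $2p(1-p)(1-(1-h)^i)$, where $h=\Theta(\xi^2)$. So each decoy in a set adds at least $c\xi^2$ to $\psi$. It also adds at least $c\xi^2$ to the mutual information, by (3) applied after the preceding decoys in the set, which change $p$ by $o(1)$ in mean square. It adds at least $\xi/4$ to $\bar F$.

In contrast, $j\le d$ non-decoys add at most $jv$ to $\bar F$. Bounding mutual information by the average KL divergence to $\mathcal N(0,I)$, they add at most $(jv)^2/4+j2^{-r}\le jdv^2$ to the information. They add at most twice this to $\psi$, because $1-\psi$ factorizes over decoys and non-decoys.

For large $C_0$, replacing the non-decoys in a set by fresh decoys thus strictly increases all three scores. With probability $1-o(1)$ the lookahead observes only decoys, so its risk is $1-o(1)$. All non-decoys together contribute $O(N)$ to $F_\lambda$. Hence $U\le\mathbb H[\lambda]+B\xi+o(1)\cdot O(N)=o(N)$. ∎

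### A.7. Proof of Theorem 4

Suppose such a policy exists, and write its exponent as $2-2\varepsilon$. By Dinur (2007), a 3-CNF formula with $n_0$ clauses can be transformed in polynomial time into one with $n$ clauses, where $n_0\le n\le n_0\,\mathrm{polylog}\,n_0$. Satisfiability is preserved. In the unsatisfiable case, every assignment violates at least $\gamma n$ clauses, for an absolute $\gamma>0$. We decide which case holds in time $2^{o(n_0)}$. The use of overlapping random sets of clauses follows Dinur & Manurangsi (2018).

Fix an integer $s>\max\{2,3/\varepsilon\}$ and put

$$m=\lfloor n^{1/3}\rfloor,\qquad k=2^{\lfloor n^{1/4}\rfloor},\qquad\alpha=\frac{n_0}{n\log n},$$

$$q_1=\lceil\alpha^{-1}\log(8/\gamma)\rceil,\qquad\zeta=\frac{\gamma}{8q_1^2},\qquad q_2=\lceil\alpha^{-s-1}\log(2/\zeta)\rceil.$$

The numbers $1/\alpha$, $1/\zeta$, $q_1$ and $q_2$ are all $n^{o(1)}$, and $\zeta\le\alpha$.

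*Blocks.* Split the clauses into $m$ blocks of size at most $2n/m$. Split the variables of block $r$ into $m$ parts $U_{rr'}$ of size $O(n/m^2)$. Define the *cells* $W_{rr'}=U_{rr'}\cup U_{r'r}$, and put $W_r=\bigcup_{r'}W_{rr'}$ and $W(A)=\bigcup_{r\in A}W_r$.

Call two assignments to $W_r$ *close* if they differ on at most $\zeta m$ cells. Greedily color these assignments with $2^{m+O(\zeta n/m)}$ colors, so that distinct close assignments receive different colors. We try every way of selecting one color per block. There are $2^{m^2+O(\zeta n)}=2^{o(n_0)}$ selections.

*Groups.* Draw $A_1,\dots,A_k\subseteq[m]$, including each element independently with probability $\alpha$. With probability $1-o(1)$:

1. Every $|A_i|\le2\alpha m$.
2. The union of any $q_1$ of the sets misses at most $\gamma m/4$ blocks.
3. For any disjoint nonempty index sets $I_1,\dots,I_{q_2}$ of size at most $s+1$, the set $\bigcup_a\bigcap_{j\in I_a}A_j$ misses at most $\zeta m$ blocks.

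Indeed, by Hoeffding's inequality each individual condition fails with probability $\exp(-n^{1/3-o(1)})$, and there are $\exp(n^{1/4+o(1)})$ conditions.

A *label* of group $i$ is an assignment to $W(A_i)$ that satisfies the blocks in $A_i$ and has the selected color on each $W_r$ with $r\in A_i$. Discard the selection if some group has no label. Each group has $2^{O(\alpha n)}=2^{o(n_0)}$ labels.

The features are the $P=\binom k2$ pairs $e=\{i,j\}$. Two distinct labels *collide at $e$* if each belongs to group $i$ or $j$ and they agree on $W(A_i)\cap W(A_j)$.

*The GP.* The locations are $\lceil C\log k\rceil$ copies of each label. Give feature $e$ integer values in $[1,|\mathcal X|]$, equal at two distinct locations exactly when they have the same copy index and their labels collide at $e$. Under hypothesis $e$, feature $e$ has length-scale $1/|\mathcal X|$ and all other features have length-scale $|\mathcal X|^{10}$.

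The covariance is then entrywise within $|\mathcal X|^{-10}$ of an ideal one. The ideal covariance is $2$ on the diagonal, $1$ between locations sharing feature $e$, and $0$ elsewhere. Both matrices are $\succeq I$, so their laws differ by $o(1)$ in total variation. We use the ideal law.

*Satisfiable formulas.* Select the colors of a satisfying assignment. Its restrictions give one label per group, and hence $N=k\lceil C\log k\rceil$ locations. For each $\{i,j\}$, average the product of the two groups' measurements over the independent copies. This average has mean one under hypothesis $\{i,j\}$ and zero under every other hypothesis. By Bernstein's inequality and a union bound, these locations identify $\lambda$ with probability $1-o(1)$.

The assumed policy therefore succeeds with probability at least $1/2-o(1)$ under the ideal law. It uses at most $k^{2-\varepsilon}$ observations, since $\mathrm{polylog}(|\mathcal X||\Lambda|)=k^{o(1)}$.

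Run this policy against independent $\mathcal N(0,2)$ answers. Those answers have the correct law under hypothesis $e$ until the policy selects labels that collide at $e$. Its output in this simulation equals a uniformly random $e$ with probability at most $1/P$. So the expected fraction of features at which its labels collide is at least $1/2-o(1)$. With probability at least $1/5$, this fraction is at least $1/4$.

*The algorithm.* For every color selection, repeat the simulation a constant number of times. Accept if some run finds at most $k^{2-\varepsilon}$ labels with collisions at $P/4$ or more features. Satisfiable formulas are accepted with probability at least $2/3$. By Lemma 4 below, unsatisfiable formulas are accepted with probability $o(1)$. The total time is $2^{o(n_0)}$, contradicting ETH. ∎

## B. Proof of an Auxiliary Result

**Lemma 4.** *In the construction of Appendix A.7, suppose properties 1–3 hold and $n$ is large. If some set of at most $k^{2-\varepsilon}$ labels has collisions at $P/4$ or more features, then some assignment violates fewer than $\gamma n$ clauses.*

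*Proof.* Form a multigraph on the labels, with one colliding pair as an edge for each such feature. Keep either the edges within groups or the edges between groups, whichever are more numerous. Pass to a bipartite subgraph with at least half of these edges, and repeatedly delete vertices of low degree. This leaves a nonempty graph with at most $k^2$ vertices and minimum degree $D\ge ck^\varepsilon$.

When an edge with feature $\{i,j\}$ is traversed from a label of group $i$, give the step the *tag* $j$. Steps leaving the same vertex have distinct tags.

*Random closed walks have distinct tags.* This step adapts the cycle counting of Janzer (2023), with degree weights as in Janzer & Sudakov (2024). Give each edge $uv$ the weight $\omega_{uv}=(\deg u\deg v)^{-1/2}$, and each walk the product of its edge weights. Let $M$ be the weighted adjacency matrix and $z_t=\mathrm{tr}M^{2t}$. Since $M$ has eigenvalue one, $z_t\ge1$. Hölder's inequality then gives $z_{t-1}\le k^{2/t}z_t$.

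For $t\in\{s,s+1\}$, draw a closed walk of length $2t$ with probability proportional to its weight. Fix two of its steps. One of them lies among the $t$ steps cyclically preceding the other. Call those $t$ steps $Q$, running from $y$ to $u$. If the two tags are equal, then $Q$ determines the next step $u\to v$. By Cauchy–Schwarz, the total weight of this event is at most

$$\sum_Q\omega(Q)\,\omega_{uv}(M^{t-1})_{vy}\le\Big(\sum_Q\omega(Q)(M^t)_{yu}\Big)^{1/2}\Big(\sum_Q\frac{\omega(Q)}{(M^t)_{yu}}\sum_{v\sim u}\omega_{uv}^2(M^{t-1})_{vy}^2\Big)^{1/2}.$$

The first sum on the right equals $z_t$. The second is at most $z_{t-1}/D$, because $\sum_{u\sim v}\omega_{uv}^2\le1/D$. So some tag repeats with probability at most $4t^2(k^{2/t}/D)^{1/2}=k^{-\Omega(1)}$.

*Opposite vertices nearly agree.* Call two labels *linked* if there is a set $A$ of at least $(1-\zeta)m$ blocks such that they agree on every variable of $W(A)$ that both assign.

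Let $u,v$ be opposite vertices of the random closed walk. Given $u$ and $v$, its two halves are independent, identically distributed walks between them. Draw $q_2$ independent walks from this conditional distribution. Any two of them form a random closed walk.

Associate an index set with each of these walks. For edges within groups, take its tags. For edges between groups, take the groups of its interior vertices. By the previous step, these index sets are pairwise disjoint with probability $1-k^{-\Omega(1)}$.

If block $r$ belongs to $A_j$ for every index $j$ of one walk, then each variable of $W_r$ assigned by both endpoints keeps its value along that walk. By property 3, $u$ and $v$ are therefore linked with probability $1-k^{-\Omega(1)}$.

*Edges within groups.* Take $t$ odd. By bipartiteness, there are two distinct linked labels in one group $i$. For $r\in A_i$ they agree on every cell $W_{rr'}$ with $r'\in A$, so they are close on $W_r$. They also have the same color there, so they agree on $W_r$. This holds for every $r\in A_i$, so the labels coincide. Hence this case cannot occur.

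*Edges between groups.* Take $t$ even. Draw a pair of opposite vertices, and then $q_1$ independent connecting walks. Any two of their midpoints are distributed as opposite vertices of a random closed walk. With positive probability, the $q_1$ midpoints therefore belong to distinct groups and are pairwise linked.

Discard the blocks missed by these groups and the exceptional blocks of all the links. By property 2, this discards at most $\gamma m/4+q_1^2\zeta m=3\gamma m/8$ blocks. For each remaining block $r$, assign $W_r$ according to any midpoint whose group contains $r$. The links make these choices consistent. Any extension to all variables satisfies every remaining block, and so violates at most $3\gamma n/4$ clauses. ∎
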